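# COERCIVE ACCRETIVE OPERATORS WITHOUT ZEROS AND THE FIXED POINT PROPERTY OF DIRECT SUMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a real Banach space containing an isomorphic copy of $c_0$. We prove that, whatever the norm of $X$, the sum $X\oplus_p\mathbb R$, $1\le p<\infty$, fails the fixed point property for nonexpansive mappings. The space $X$ itself fails it if it is uniformly convex in every direction or has the Opial property. Together with Barroso's recent renorming of $c_0$, this shows that adding one dimension can destroy the fixed point property. If $X$ is also separable, then for a residual set of equivalent norms there is a coercive Lipschitz m-accretive operator on $X$ without zeros. Conversely, a space with an unconditional basis and no copy of $c_0$ can be renormed so that its $\ell_2$-sum with a line has the fixed point property.

**Key Words and Phrases:** Accretive operator, coercivity condition, nonexpansive mapping, fixed point property, direct sum, renorming.

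**2020 Mathematics Subject Classification:** 47H06, 47H10, 46B03, 46B20.

## 1. Introduction

**1.1. Preliminaries.** All Banach spaces are real, and "contains $c_0$" means "has a subspace isomorphic to $c_0$". We write $J$ for the duality mapping of $X$ and $B_{X^*}$ for the dual unit ball. This ball is weak* sequentially compact when $X$ is separable. A subspace $\Phi\subset X^*$ is *1-norming* if $\|x\|=\sup\{f(x):f\in\Phi\cap B_{X^*}\}$ for all $x$.

An operator $A:X\to2^X$ is *accretive* if $y_i\in Ax_i$, $i=1,2$, implies $\langle y_1-y_2,j\rangle\ge0$ for some $j\in J(x_1-x_2)$. It is *m-accretive* if, in addition, its resolvents $\mathcal J_\lambda=(I+\lambda A)^{-1}$, $\lambda>0$, are defined on all of $X$. The resolvents are nonexpansive, and their fixed points are the zeros of $A$. If $T:X\to X$ is nonexpansive, then $I-T$ is m-accretive.

The space $X$ has the *fixed point property* (FPP) if each nonexpansive self-mapping of each nonempty bounded closed convex subset has a fixed point. The *weak* FPP requires this only for weakly compact convex sets.

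The space is *uniformly convex in every direction* (UCED) if, for every $y$, the conditions $\|p_i\|,\|q_i\|\le1$, $p_i-q_i\in\mathbb Ry$ and $\|p_i+q_i\|\to2$ imply $p_i-q_i\to0$. It has the *Opial property* if $\liminf\|z_i+y\|>\liminf\|z_i\|$ whenever $z_i\to0$ weakly and $y\ne0$. See [8] for these notions.

Given an absolute norm $\nu$ on $\mathbb R^2$, the sum $X\oplus_\nu Y$ carries the norm $\nu(\|x\|,\|y\|)$. For the $\ell_p$-norm we write $X\oplus_pY$.

**1.2. Some Motivations.** We consider two related questions.

*Zeros of Accretive Operators.* Khatibzadeh and Rezaei [12] introduced the coercivity conditions (A″) and (B″) recalled below. They used them to characterize the existence of zeros of m-accretive operators in separable reflexive spaces and, under strict convexity, the boundedness of the zero set. Earlier existence theorems, such as those in [14, 20], assume a fixed point property instead of reflexivity.

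This suggests looking for a well-behaved equivalent norm that makes up for the lack of reflexivity in spaces such as $C[0,1]$. Theorems 2.5 and 2.6 show that in a separable space containing $c_0$ a natural rotundity condition has the opposite effect. It forces the existence of coercive m-accretive operators without zeros, and a typical norm satisfies it.

*Fixed Point Theory.* Whether the FPP passes to direct sums has been studied since the work of Belluce, Kirk and Steiner [3]; see [18] for the history. Wiśnicki [21] proved that the weak FPP is preserved by strictly monotone sums with a finite-dimensional space. To our knowledge, the corresponding question for the FPP was open. Corollary 3.2 answers it negatively, already for a one-dimensional summand.

The known obstructions to the FPP in spaces containing $c_0$ include asymptotically isometric copies of $c_0$ [6] and contractive diagonal operators [1]. Barrera-Cuevas and Japón showed that norms which fail the FPP and admit no asymptotically isometric copy of $c_0$ are dense among the norms on $c_0$ (see [2, Section 1]). On the other hand, Barroso [2] has recently constructed a norm on $c_0$ with the FPP. His theorem contradicts the assertion in the preprint [22] that all spaces containing $c_0$ fail the FPP, and we do not use that assertion.

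Barroso's norm is asymptotically flat: adding a small fixed vector does not change the limiting norm of a normalized block sequence. Theorem 2.4 shows that flatness along copies of $c_0$ is necessary in every space with the FPP. The mapping in its proof is nonlinear and is built from distance functions for a weighted path metric.

**1.3. Coercivity Conditions.** The following conditions are taken from [12].

**Definition 1.1** Let $A$ be accretive. Suppose there are $\rho>0$ and $z\in X$ such that to each $x\in D(A)$ with $\|x-z\|>\rho$ there corresponds $\bar x\in D(A)$ with $\|\bar x-z\|<\frac12\|x-z\|$. We say that $A$ satisfies

- (A″) if $\bar x$ can always be chosen so that each $y\in Ax$ has $\langle y,j\rangle\ge0$ for some $j\in J(x-\bar x)$;
- (B″) if $\bar x$ can always be chosen so that $\langle\bar y,j\rangle>0$ for some $\bar y\in A\bar x$ and $j\in J(x-\bar x)$.

The next statement combines the resolvent estimate of [12] with a standard argument.

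**Proposition 1.2** *If $X$ has the FPP, every m-accretive operator on $X$ satisfying* (A″) *has a zero.*

*Proof.* Put $x_n=\mathcal J_nz$, so that $(z-x_n)/n\in Ax_n$. If $\|x_n-z\|>\rho$, then (A″) gives $\|x_n-\bar x\|\le\|z-\bar x\|$. Hence $\|x_n-z\|\le2\|\bar x-z\|$, which is impossible.

Thus $\|x_n-z\|\le\rho$ and $\|\mathcal J_1x_n-x_n\|\le\rho/n$. The set $\{x:\limsup_n\|x-x_n\|\le\rho\}$ is nonempty, bounded, closed, convex and invariant under $\mathcal J_1$. It therefore contains a zero of $A$. ∎

In the last step of the proof of [12, Theorem 2.1], the proposed zero depends on the pair against which it is tested, so maximality does not apply directly. The statement nevertheless follows from Proposition 1.2 and the recently announced FPP of reflexive spaces [17]. Neither [12, Theorem 2.1] nor [17] is needed below.

We also need two geometric notions.

**Definition 1.3** Let $(x_n)$ be a sequence in $X$ for which the sets
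$$B_m=\Big\{\sum_{n=m}^{p}a_nx_n:\ p\ge m,\ |a_n|\le1\Big\}$$
are bounded, and put
$$\Lambda(y)=\lim_{m\to\infty}\ \sup_{z\in B_m}\|y+z\|,\qquad y\in X.$$
If $\Lambda(0)>0$, we call $\Lambda$ a *tail function*. It is *flat* if it is constant in a neighborhood of $0$.

A tail function is convex and even, so $\Lambda\ge\Lambda(0)$. Every sequence equivalent to the unit vector basis of $c_0$ defines one.

**Definition 1.4** Let $\Phi(X)$ be the subspace of those $f\in X^*$ for which
$$\|p_i\|,\|q_i\|\le1,\quad\|p_i+q_i\|\to2\quad\Longrightarrow\quad f(p_i-q_i)\to0.$$
The norm has *property* (R) if $\Phi(X)$ is 1-norming.

Weakly uniformly rotund norms have (R). Property (R) implies UCED, and hence strict convexity.

## 2. Main results

We first give a general construction of mappings without fixed points. We then apply it to a bounded set and to the whole space.

Call $(e_n)\subset X$ an *upper sequence* if there are numbers $\varepsilon_m\downarrow0$ such that
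$$\Big\|\sum_{n\ge m}a_ne_n\Big\|\le(1+\varepsilon_m)\sup_n|a_n|\tag{2.1}$$
for all $m$ and all finitely supported $(a_n)$. The series then converges and satisfies (2.1) for every $(a_n)\in c_0$. Moreover,
$$\sum_{n\ge m}|f(e_n)|\le(1+\varepsilon_m)\|f\|,\qquad f\in X^*,\tag{2.2}$$
so $(e_n)$ is weakly null. Subsequences and absolutely summable perturbations of upper sequences are upper sequences.

Given an upper sequence, define the nonempty bounded convex sets
$$Q_m=\Big\{\sum_na_ne_n:\ (a_n)\in c_0,\ 0\le a_n\le1,\ a_n=1\text{ for }n<m\Big\}.$$

**Lemma 2.1** *Let $(e_n)$ be an upper sequence and let $C\supset Q_1$ be convex. Let $\sigma:C\to[0,\infty)$ be continuous, with $\sup_{Q_m}\sigma\to0$. For $s\ge0$ put*
$$\Gamma(s)=\inf\ \liminf_{i\to\infty}\big(\|x-v_i\|+\|v_i-w_i\|\big),$$
*where the infimum is over all $x\in C$ and all sequences in $C$ with $\sigma(v_i)\ge s$ and $\sigma(w_i)\to0$, and $\inf\emptyset=\infty$. Suppose that*
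$$\Gamma(0)\ge1\quad\text{and}\quad\Gamma(s)>1\ \text{ for all }s>0.$$
*Then there is a mapping $T:C\to Q_1$ without fixed points such that $\|Tx-Ty\|<\|x-y\|$ for $x\ne y$.*

*Proof.* The function $\Gamma$ is nondecreasing. Put
$$\omega(s)=\frac12\int_0^{\min\{s,1\}}\min\{1,\Gamma(r)-1\}\,dr,\qquad 0\le s\le\infty,$$
and $\kappa=\omega\circ\sigma$. The function $\omega$ is continuous and nondecreasing, takes values in $[0,\frac12]$, and vanishes only at $0$. Choose positive numbers $\theta_m\downarrow0$ with $\theta_m\ge\varepsilon_m$ and $\theta_m\ge\sup_{Q_m}\kappa$. The sets
$$G_m=\{w\in C:\kappa(w)<2\theta_m\}$$
are relatively open in $C$, and $Q_m\subset G_m$.

The *weighted length* of a polygonal path in $C$ is the integral of $1-\kappa$ with respect to arc length. Let $d(x,y)$ be the infimum of the weighted lengths of such paths from $x$ to $y$, and set
$$t_m(x)=\max\{0,\,1-d(x,G_m)\}.$$
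Then $0\le t_m\le1$, $t_m=1$ on $G_m$, and $|t_m(x)-t_m(y)|\le d(x,y)$.

**Step 1: $t_m(x)\to0$ for every $x\in C$.** Otherwise there is $c<1$ such that, for infinitely many $m$, a path of weighted length less than $c$ joins $x$ to some $w_m\in G_m$. Since $\kappa(w_m)\to0$, we have $\sigma(w_m)\to0$.

Let $v_m$ maximize $\sigma$ on this path. Passing to a subsequence, assume that $\sigma(v_m)\to s\in[0,\infty]$. The ordinary length $L_m$ of the path is at least $\|x-v_m\|+\|v_m-w_m\|$. Hence $\liminf L_m\ge\Gamma(r)$ for $r=0$ and for every $0\le r<s$. It follows that $\liminf L_m\ge1+2\omega(s)$. The weighted length is at least $(1-\kappa(v_m))L_m$, so
$$c\ge(1-\omega(s))(1+2\omega(s))\ge1,$$
a contradiction.

We may therefore define $T:C\to Q_1$ by
$$Tx=\sum_{n=1}^\infty t_n(x)e_n.$$

**Step 2: $T$ decreases distances.** Fix $x\in C$. By Step 1 there is a least $m$ with $x\notin G_m$. Choose a convex relative neighborhood $U$ of $x$ such that $\kappa>\theta_m$ on $U$ and $U\subset G_n$ for all $n<m$.

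For $y,y'\in U$ we have $t_n(y)=t_n(y')=1$ when $n<m$. Using the segment $[y,y']$ as a path, we also have $d(y,y')\le(1-\theta_m)\|y-y'\|$. By (2.1),
$$\|Ty-Ty'\|\le(1+\varepsilon_m)(1-\theta_m)\|y-y'\|\le(1-\theta_m^2)\|y-y'\|.$$
Any segment in $C$ can be divided into finitely many pieces, each lying in such a neighborhood. This proves the claim.

**Step 3: $T$ has no fixed point.** Suppose that $x=Tx$. Then $x\in Q_1\subset G_1$, so $t_1(x)=1$. If $t_n(x)=1$ for all $n<m$, then $x=Tx\in Q_m\subset G_m$, so $t_m(x)=1$. Thus $t_m(x)=1$ for all $m$, contrary to Step 1. ∎

The next two lemmas supply upper sequences and lower estimates for them. The first refines the blocking argument of James [10].

**Lemma 2.2** *Let $X$ be separable, let $\Phi\subset X^*$ be a 1-norming subspace, and let $\Lambda$ be a tail function with $\Lambda(0)=1$. Given $(y_k)\subset X$, there are an upper sequence $(e_j)$, functionals $\varphi_k\in B_{X^*}$, numbers $\eta_k\ge0$ and functionals $F^\pm_{k,j}\in\Phi\cap B_{X^*}$, $j\ge k$, such that, for every $k$,*
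$$\varphi_k(y_k)-\eta_k=\Lambda(y_k)-1,\tag{2.3}$$
$$F^\pm_{k,j}\xrightarrow{\,w^*\,}\pm\varphi_k\ \text{ as }j\to\infty,\qquad\liminf_jF^\pm_{k,j}(e_j)\ge1-2\eta_k.\tag{2.4}$$

*Proof.* For each $k$ choose $z_{k,i}\in B_i$ and $F_{k,i}\in\Phi\cap B_{X^*}$ with $F_{k,i}(y_k+z_{k,i})\to\Lambda(y_k)$. After passing to a subsequence in $i$, we have $F_{k,i}\to\varphi_k$ weak* and $F_{k,i}(z_{k,i})\to1-\eta_k$. Here $\eta_k\ge0$ because $\Lambda(0)=1$. This gives (2.3).

For $j=1,2,\dots$ and $k\le j$, choose indices $i(k,j),i'(k,j)\ge j$ one after another. Take them so large that all the selected vectors $z_{k,i}$ use pairwise disjoint sets of terms of $(x_n)$. Put
$$e_j=\sum_{k\le j}\big(z_{k,i(k,j)}-z_{k,i'(k,j)}\big),\qquad F^+_{k,j}=F_{k,i(k,j)},\qquad F^-_{k,j}=-F_{k,i'(k,j)}.$$
Finite sums $\sum_{j\ge m}a_je_j$ with $|a_j|\le1$ lie in $B_m$, so $(e_j)$ is an upper sequence.

Write $z=z_{k,i(k,j)}$. The vector $2z-e_j$ is obtained from $e_j$ by changing the signs of all the other blocks, so it lies in $B_j$. Consequently,
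$$F^+_{k,j}(e_j)\ge2F^+_{k,j}(z)-\sup_{b\in B_j}\|b\|\longrightarrow1-2\eta_k.$$
The same argument with $z=-z_{k,i'(k,j)}$ applies to $F^-_{k,j}$. ∎

**Lemma 2.3** *Let $(e_n)$ be an upper sequence and $\eta\ge0$. If $F_j\in B_{X^*}$, $F_j\to\varphi$ weak\* and $\liminf_jF_j(e_j)\ge1-\eta$, then*
$$\limsup_j\sum_n|F_j(e_n)-\varphi(e_n)-\delta_{nj}|\le2\eta,$$
*where $\delta_{nj}$ is the Kronecker symbol.*

*Proof.* Fix $m$ and let $j\to\infty$. The terms with $n<m$ tend to zero. By (2.2), each of the quantities
$$|F_j(e_j)-1|\qquad\text{and}\qquad\sum_{n\ge m,\ n\ne j}|F_j(e_n)|$$
has upper limit at most $\eta+\varepsilon_m$. The upper limit in the statement is thus at most $2\eta+2\varepsilon_m+\sum_{n\ge m}|\varphi(e_n)|$. Now let $m\to\infty$. ∎

**Theorem 2.4** *In a Banach space with the FPP, every tail function is flat. More precisely, if $X$ has a tail function that is not flat, then there are a nonempty bounded closed convex set $C\subset X$ and a mapping $T:C\to C$ without fixed points such that $\|Tx-Ty\|<\|x-y\|$ for $x\ne y$.*

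*Proof.* By scaling, assume that $\Lambda(0)=1$. Choose $y_k$ with $\|y_k\|\le4^{-k}$ and $\Lambda(y_k)>1$. Replacing $X$ by the closed span of the $x_n$ and the $y_k$, we may assume that $X$ is separable.

Apply Lemma 2.2 with $\Phi=X^*$. By (2.3),
$$0\le\eta_k<4^{-k}\|\varphi_k\|.\tag{2.5}$$
Properties (2.4) and (2.5) survive passage to subsequences in $j$ and in $k$, followed by relabeling.

**Step 1: making the functionals positive on the sequence.** Put $\psi_k=\varphi_k/\|\varphi_k\|$. We may assume that $\psi_k\to\psi$ weak*. Since $(e_n)$ is weakly null, we can select terms of $(e_n)$ and of $(\psi_k)$ alternately so that, after relabeling,
$$|\psi(e_n)|\le2^{-n},\qquad|(\psi_k-\psi)(e_n)|\le2^{-n-k}\qquad\text{for all }n,k.$$
We claim that there are $y\in X$ and an infinite set $K\subset\mathbb N$ such that
$$\psi_k(y)\ge2^{-k},\qquad|\psi_k(e_n)|\le2^{-n}\psi_k(y)\qquad(k\in K,\ n\ge1).\tag{2.6}$$
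If $\psi\ne0$, take $y$ with $\psi(y)=3$, and let $K=\{k:\psi_k(y)\ge2\}$. If $\psi=0$, the uniform boundedness principle gives $y$ for which $(2^k\psi_k(y))$ is unbounded. After changing the sign of $y$ if necessary, the set $K=\{k:\psi_k(y)\ge2^{-k}\}$ is infinite. In both cases (2.6) holds.

Put $b_k=\varphi_k(y)$, and replace $e_n$ by $e_n+2^{1-n}y$. The new sequence is an upper sequence and still satisfies (2.4). For $k\in K$, (2.5) and (2.6) now give
$$0<b_k\le\|y\|,\qquad\eta_k\le2^{-k}b_k,\qquad2^{-n}b_k\le\varphi_k(e_n)\le3\cdot2^{-n}b_k.\tag{2.7}$$

**Step 2: the function $\sigma$.** Form the sets $Q_m$ from the new sequence, and let $C$ be the closure of $Q_1$. Fix $k_0\in K$ and define the continuous affine function
$$\sigma(v)=\frac1{b_{k_0}}\Big(\sum_n\varphi_{k_0}(e_n)-\varphi_{k_0}(v)\Big).$$
For $v\in Q_1$, let $v(n)$ denote the coefficients in a representation as in the definition of $Q_1$. By (2.7),
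$$\sum_n2^{-n}(1-v(n))\le\sigma(v)\le3\sum_n2^{-n}(1-v(n)).$$
Hence $\sigma\ge0$ on $C$ and $\sup_{Q_m}\sigma\to0$. For $v,w\in Q_1$ and $k\in K$ we also obtain
$$w(j)\ge1-2^j\sigma(w),\qquad\varphi_k(w-v)\ge b_k\big(\tfrac13\sigma(v)-3\sigma(w)\big).\tag{2.8}$$

**Step 3: estimating $\Gamma$.** Apply Lemma 2.3 to both sequences in (2.4). We obtain numbers $r_{k,j}$ with $\limsup_jr_{k,j}\le4\eta_k$ such that
$$\|h\|\ge a_j+|\varphi_k(h)|-r_{k,j}$$
for all $h=\sum a_ne_n$ with $(a_n)\in c_0$ and $\sup|a_n|\le1$.

Let $x,v,w\in Q_1$. Use this estimate for $h=v-x$ and for $h=w-v$, and add. The terms $v(j)$ cancel, and (2.8) yields
$$\|x-v\|+\|v-w\|\ge1-2^j\sigma(w)-x(j)+b_k\big(\tfrac13\sigma(v)-3\sigma(w)\big)-2r_{k,j}.$$
By continuity, this holds for all $v,w\in C$.

Now let $\sigma(v_i)\ge s$ and $\sigma(w_i)\to0$. Letting first $i\to\infty$ and then $j\to\infty$, we get
$$\liminf_i\big(\|x-v_i\|+\|v_i-w_i\|\big)\ge1+b_k\Big(\frac s3-\frac8{2^k}\Big).$$
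This inequality extends by approximation to all $x\in C$, so its right-hand side is a lower bound for $\Gamma(s)$. Taking $k\in K$ large, we find that $\Gamma(0)\ge1$ and that $\Gamma(s)>1$ for $s>0$. Lemma 2.1 completes the proof. ∎

The operator $I-T$ given by Theorem 2.4 is accretive, has a bounded domain and has no zero. Under property (R) the construction works on the whole space and gives an m-accretive operator.

**Theorem 2.5** *Let $X$ be a separable Banach space that contains $c_0$ and whose norm has property* (R)*. For every $\varepsilon>0$ there is a 2-Lipschitz m-accretive operator $A:X\to X$ without zeros such that*
$$\|Ax-x\|\le\varepsilon\qquad\text{for all }x\in X.$$
*This operator satisfies* (A″)*,* (B″) *and $\langle Ax,j\rangle\ge\|x\|^2-\varepsilon\|x\|$ for all $j\in J(x)$.*

*Proof.* Take a tail function with $\Lambda(0)=1$, and apply Lemma 2.2 with $\Phi=\Phi(X)$ and all $y_k=0$. Then $\eta_1=0$. The functionals
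$$f_j=\tfrac12\big(F^+_{1,j}+F^-_{1,j}\big)\in\Phi(X)\cap B_{X^*}$$
are weak* null, and $f_j(e_j)\to1$. By Lemma 2.3, the numbers $\alpha_j=\sum_nf_j(e_n)$ tend to $1$.

We apply Lemma 2.1 with $C=X$ and
$$\sigma(v)=\sum_l2^{-l}\min\{1,|f_l(v)-\alpha_l|\}.$$
On $Q_m$ we have $|f_l(v)-\alpha_l|\le\sum_{n\ge m}|f_l(e_n)|$, so $\sup_{Q_m}\sigma\to0$. If $\sigma(w_i)\to0$, then $f_j(w_i)\to\alpha_j$ for each $j$. Therefore
$$\lim_j\lim_if_j(w_i-x)=1\qquad\text{for every }x\in X.\tag{2.9}$$
In particular, $\Gamma(0)\ge1$.

Let $s>0$, and choose $l_0$ with $2^{-l_0}<s/2$. Since $f_l\in\Phi(X)$, there is $\delta\in(0,1)$ such that
$$\|p\|,\|q\|\le1+2\delta,\quad\|p+q\|\ge2-\delta\quad\Longrightarrow\quad|f_l(p-q)|\le\frac s2\quad(l\le l_0).\tag{2.10}$$
We claim that $\Gamma(s)\ge1+\delta$. Otherwise there are $x$, $(v_i)$ and $(w_i)$ with
$$\sigma(v_i)\ge s,\qquad\sigma(w_i)\to0,\qquad\|x-v_i\|+\|v_i-w_i\|\le1+\delta.$$
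Consider the vectors
$$p=w_i-v_i+\|v_i-x\|e_j,\qquad q=e_j.$$
Their norms are at most $(1+\delta)(1+\varepsilon_j)$. Since $f_j(v_i-x)\le\|v_i-x\|\le2$, we also have
$$\|p+q\|\ge f_j(p+q)\ge f_j(w_i-x)+1-3|1-f_j(e_j)|.$$
By (2.9), the hypotheses of (2.10) hold for all large $j$, provided that $i$ is large depending on $j$. For such indices,
$$|f_l(w_i-v_i)|\le\frac s2+|f_l(e_j)|\qquad(l\le l_0).$$
Letting $i\to\infty$ and then $j\to\infty$ gives $\limsup_i|\alpha_l-f_l(v_i)|\le s/2$ for $l\le l_0$. Hence $\limsup_i\sigma(v_i)\le s/2+2^{-l_0}<s$. This contradiction proves the claim.

Lemma 2.1 gives a nonexpansive $T:X\to X$ with bounded range and no fixed point. Replacing $T$ by $x\mapsto\lambda T(x/\lambda)$ with small $\lambda>0$, we may assume that $\|Tx\|\le\varepsilon$ for all $x$. Then $A=I-T$ is 2-Lipschitz and m-accretive, and it has no zero.

For $j\in J(x)$ we have $\langle Ax,j\rangle\ge\|x\|^2-\varepsilon\|x\|$. This gives (A″) with $z=\bar x=0$ and $\rho=\varepsilon$. If $\|x\|>3\varepsilon$ and $\bar x=x/3$, then every $j\in J(x-\bar x)$ satisfies
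$$\langle A\bar x,j\rangle\ge\tfrac29\|x\|^2-\tfrac23\varepsilon\|x\|>0.$$
Thus (B″) holds as well. ∎

Every solution of $u'+Au=0$ for this operator satisfies $\limsup_{t\to\infty}\|u(t)\|\le\varepsilon$, by variation of constants. Nevertheless, there is no stationary solution.

We give the set of equivalent norms on $X$ the topology of uniform convergence on the unit ball, which makes it a Baire space. The next proof adapts the genericity argument for rotund norms in [7].

**Theorem 2.6** *Let $X$ be a Banach space containing $c_0$. Then the equivalent norms that fail the FPP form a residual set. If $X$ is separable, the strictly convex norms for which the conclusion of Theorem 2.5 holds also form a residual set.*

*Proof.* By Theorem 2.5, it suffices to prove that, for each closed separable subspace $Y$, the norms whose restriction to $Y$ has (R) form a residual set. We then take for $Y$ a copy of $c_0$, or $X$ itself.

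We use the Banach–Mazur game, in which two players alternately choose nonempty open sets $U_1\supset V_1\supset U_2\supset\cdots$. A set is residual if the second player can force $\bigcap_nV_n$ to lie in it [11, Theorem 8.33].

Let $(u_i)$ be dense in $Y$. Given $U_n$, choose a norm $M_n\in U_n$. Choose functionals $g_{n,i}$, $i\le n$, with $|g_{n,i}|\le M_n$ and $g_{n,i}(u_i)=M_n(u_i)$. Put
$$N_n^2=M_n^2+c_n\sum_{i\le m\le n}g_{m,i}^2,$$
where $c_n\in(0,1)$ is so small that $N_n\in U_n$ and $N_n\le(1+\frac1n)M_n$. Let $V_n\subset U_n$ be an open neighborhood of $N_n$ whose members $N$ satisfy $|N^2-N_n^2|\le\frac{c_n}nN^2$.

Suppose that $N\in\bigcap_nV_n$. If $N(p),N(q)\le1$ and $i\le m\le n$, then
$$c_n\,g_{m,i}(p-q)^2\le2N_n(p)^2+2N_n(q)^2-N_n(p+q)^2\le4-N(p+q)^2+\frac{8c_n}n.$$
As $n$ can be arbitrarily large, each $g_{m,i}$ belongs to $\Phi(X,N)$. Furthermore, $|g_{n,i}|\le(1+\frac1n)N$ and $g_{n,i}(u_i)\to N(u_i)$ as $n\to\infty$. The restrictions of these functionals to $Y$ therefore span a 1-norming subspace of $\Phi(Y,N)$. ∎

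By contrast, a typical norm on a separable space has the weak FPP; see [5, 7].

## 3. Application to fixed point theory

Theorem 2.4 applies to direct sums and to two classical classes of spaces with the weak FPP.

**Theorem 3.1** *Let $X$ be a Banach space containing $c_0$.*

(i) *If $\nu$ is an absolute norm on $\mathbb R^2$ with $\nu(1,t)>\nu(1,0)$ for all $t>0$, then $X\oplus_\nu\mathbb R$ fails the FPP. In particular, $X\oplus_p\mathbb R$ fails the FPP for $1\le p<\infty$.*

(ii) *If $X$ is UCED or has the Opial property, then $X$ fails the FPP.*

*Proof.* Take a sequence $(x_n)$ in $X$ whose tail function satisfies $\Lambda(0)=1$.

(i) The tail function of the sequence $((x_n,0))$ takes the value $\nu(1,|t|)$ at $(0,t)$. It is therefore not flat, and Theorem 2.4 applies.

(ii) Choose $z_m\in B_m$ with $\|z_m\|\to1$. This sequence is weakly null, because $\sum_n|f(x_n)|<\infty$ for every $f\in X^*$. If $\Lambda(y)=1$ for some $y\ne0$, then $\limsup_m\|z_m\pm y\|\le1$. This contradicts the Opial property. Since $\|(z_m+y)+(z_m-y)\|\to2$, it also contradicts UCED. Under either hypothesis $\Lambda$ is not flat. ∎

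Barroso's theorem [2, Theorem 1.1] states that for every $\eta>0$ there is a norm $N$ on $c_0$ with the FPP such that $\|x\|_\infty\le N(x)\le(1+\eta)\|x\|_\infty$. The following corollary is the only one of our results that depends on it.

**Corollary 3.2** *There is a Banach space $X$ with the FPP such that $X\oplus_pY$ fails the FPP for every nonzero Banach space $Y$ and every $1\le p<\infty$. For these $p$, the spaces $\ell_p(X)$ and $L^p([0,1];X)$ also fail the FPP.*

*Proof.* Take $X=(c_0,N)$. Each of the listed spaces contains $X\oplus_p\mathbb R$ isometrically, and the FPP passes to closed subspaces. Apply Theorem 3.1(i). ∎

For spaces with an unconditional basis, $c_0$ is the only isomorphic obstruction. The norm used to prove this combines Lin's weighted tails [15] (see also [4]) with a lattice version of a device of Odell and Schlumprecht [16]. Testing the resolvent path against an asymptotic radius goes back to Reich [19].

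**Theorem 3.3** *For a Banach space $X$ with an unconditional basis, the following are equivalent.*

(a) *$X$ does not contain $c_0$.*

(b) *$X$ has an equivalent norm for which $X\oplus_2\mathbb R$ has the FPP.*

(c) *$X$ has an equivalent UCED norm with the FPP.*

(d) *$X$ has an equivalent norm with property* (R) *in which every m-accretive operator satisfying* (A″) *has a zero.*

*Proof.* Theorems 3.1 and 2.5 show that each of (b), (c) and (d) implies (a).

Assume (a). We may suppose that the basis is normalized and 1-unconditional, so that $X$ is a Banach lattice in the coordinatewise order. By James's theorem [9], an unconditional basis of a space not containing $c_0$ is boundedly complete. Thus every bounded sequence has a subsequence converging coordinatewise to an element of $X$, and bounded increasing sequences converge in norm. Limits of bounded real sequences below are taken along a fixed free ultrafilter.

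**Step 1: an auxiliary norm.** Consider the pairs $(c,r)$ in which $c\ge0$ is finitely supported with rational coordinates and $r>\|c\|$ is rational. The Minkowski functional $\|\cdot\|_{c,r}$ of the set $\{x:\|c+|x|\|\le r\}$ is an equivalent lattice norm. Choose positive weights so that
$$M(x)=\sum_{(c,r)}\beta_{c,r}\|x\|_{c,r}$$
converges uniformly on bounded sets. Then $M$ is an equivalent lattice norm.

We claim that every bounded, coordinatewise null sequence $(z_n)$ satisfies
$$d:=\lim_nM(z_n)>0\quad\Longrightarrow\quad\Delta:=\lim_m\lim_nM(z_m-z_n)>d.\tag{3.1}$$
For fixed $m$, the vectors $|z_m|\wedge|z_n|$ tend to $0$ in norm. Hence
$$\lim_m\lim_n\|z_m-z_n\|_{c,r}=\lim_m\lim_n\big\||z_m|+|z_n|\big\|_{c,r}\ge\lim_n\|z_n\|_{c,r}.$$
If (3.1) fails, equality holds here for every pair $(c,r)$.

Put $\tau(c)=\lim_n\|c+|z_n|\|$ for $c\ge0$, and note that $\tau(c)\ge\|c\|$. If $(c,r)$ is one of our pairs and $r>\tau(c)$, then $\lim_n\|z_n\|_{c,r}\le1$. The equality just obtained then gives $\lim_m\tau(c+|z_m|)\le r$. By density,
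$$\lim_m\tau(c+|z_m|)\le\tau(c)\qquad\text{for all }c\ge0.$$
We can therefore choose $m_1<m_2<\cdots$ with $M(z_{m_k})>d/2$ and $\tau(|z_{m_1}|+\dots+|z_{m_k}|)<\tau(0)+1$ for all $k$. These partial sums are bounded and increasing but do not converge. This contradiction proves (3.1).

**Step 2: the final norm.** Let $R_k$ delete the first $k-1$ coordinates, and put $\gamma_k=k/(k+1)$. Writing $x(n)$ for the coordinates of $x$, define
$$L(x)=\sup_{k\ge1}\gamma_kM(R_kx),\qquad N(x)^2=L(x)^2+\sum_n4^{-n}x(n)^2.$$
The quadratic term puts the coordinate functionals in $\Phi(X,N)$. Their span is 1-norming because $N$ is a lattice norm. So $N$ has (R) and is UCED. By Proposition 1.2, assertions (b), (c) and (d) will all follow once we show that $W=(X,N)\oplus_2\mathbb R$ has the FPP.

The square of the norm of $(x,s)\in W$ is $L(x)^2+P(x,s)^2$, where $P(x,s)^2=\sum_n4^{-n}x(n)^2+s^2$. The seminorm $P$ tends to zero along bounded, coordinatewise null sequences.

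**Step 3: $W$ has the FPP.** Let $T$ be a nonexpansive self-mapping of a nonempty bounded closed convex set $C\subset W$, and fix $a\in C$. The contraction principle gives points
$$w_n=\lambda_na+(1-\lambda_n)Tw_n,\qquad0<\lambda_n<1,\quad\lambda_n\to0.$$
We may assume that $w_n\to w\in W$ coordinatewise. Let $z_n$ and $b$ be the $X$-components of $w_n-w$ and $a-w$, and define $d$ and $\Delta$ as in (3.1). If $d=0$, then $w$ is a norm cluster point of $(w_n)$, and hence a fixed point of $T$. Suppose that $d>0$, so that $\Delta>d$.

The convex function $h(v)=\lim_n\|v-w_n\|_W$ satisfies $h(Tv)\le h(v)$ on $C$. Since $w_m$ lies between $Tw_m$ and $a$, convexity gives
$$h(w_m)\le h\big(w_m+t(a-w_m)\big),\qquad0\le t\le1.\tag{3.2}$$
We have $L\le M$ and $\lim_m\lim_nM(R_k(z_m-z_n))=\Delta$ for every $k$. Hence $\lim_mh(w_m)=\Delta$.

The $X$-component of $w_m+t(a-w_m)-w_n$ equals $(1-t)(z_m-z_n)-tz_n+tb$. The iterated limit of its $L$-norm is at most
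$$\sup_k\gamma_k\big(\Delta-t(\Delta-d)+tM(R_kb)\big).$$
Choose $k_0$ with $M(R_{k_0}b)\le(\Delta-d)/2$. The terms with $k\ge k_0$ are at most $\Delta-t(\Delta-d)/2$. For small $t$ the same bound holds for the remaining terms, because $\gamma_{k_0}<1$. Thus (3.2) implies
$$\Delta^2\le\Big(\Delta-\frac t2(\Delta-d)\Big)^2+t^2P(a-w)^2$$
for all small $t>0$. This is impossible, since $\Delta>d$. ∎

**Remark 3.4** We record the limits of these results.

(1) Theorem 3.1(i) does not cover the maximum norm. We do not know whether Theorem 3.3 holds for all separable spaces.

(2) Separability cannot be omitted from Theorem 2.5. The norm $(\|x\|_\infty^2+\sum_n4^{-n}x(n)^2)^{1/2}$ on $\ell_\infty$ is a dual norm with (R). By the weak* form of Kirk's theorem [8], every nonexpansive self-mapping of one of its closed balls has a fixed point.

(3) In Theorem 2.5, property (R) cannot be replaced by the existence of a tail function that is not flat. Take $X$ from Corollary 3.2, and let $T=(T_1,T_2)$ be a nonexpansive self-mapping of $X\oplus_2\mathbb R$ with bounded range. Following the product argument of [13], choose a fixed point $x(s)$ of $T_1(\cdot,s)$ for each $s$. The function $s\mapsto T_2(x(s),s)$ is bounded and nonexpansive, so it has a fixed point $s_0$. Then $T$ fixes $(x(s_0),s_0)$.
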